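# A Dichotomy for the Ekeland Variational Principle in Coupled Vector Equilibrium Problems on Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the families of smooth vector equilibrium problems that obey the Ekeland variational principle under convex coupling. The bifunctions are defined on reflexive Banach spaces and take values in $\mathbb R^n$, ordered by a closed convex pointed solid cone. They vanish on the diagonal and are cone-convex in the second variable, with a derivative on the diagonal that is uniformly continuous on bounded sets. Finitely many members of the family, possibly repeated, are added and coupled by a closed bounded convex constraint. We prove that the Ekeland perturbations of all these problems have Henig proper solutions if and only if one fixed linear scalarization turns all the derivatives into gradients, or turns all of them into operators satisfying condition (P) of the theory of pseudomonotone operators. The new part is the necessity. For a bounded linear operator from a reflexive space to its dual, no sums are needed: its variational inequalities have arbitrarily accurate approximate solutions on all closed bounded convex sets if and only if it is symmetric or its quadratic form is weakly sequentially lower semicontinuous.

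**Keywords** Ekeland variational principle · vector equilibrium problems · Henig proper solutions · variational inequalities · pseudomonotone operators

**Mathematics Subject Classification (2020)** 90C33 · 49J40 · 47J20 · 58E30 · 90C29

## 1 Introduction

The Ekeland variational principle (EVP) [8] makes a minimization problem solvable by an arbitrarily small perturbation, with no compactness. Since the work of Oettli and Théra [19], much effort has gone into obtaining the same conclusion for equilibrium problems; see [3,12,14]. The usual hypothesis on the bifunction is a triangle inequality. It yields a minorant of the form $f(y)-f(x)$, and so it leads back to optimization (see [1]). Castellani and Giuli [7] replaced it by cyclic antimonotonicity. Hai, Huerga, Khanh and Novo [13] required it only along improving pairs, and obtained Henig proper solutions of a perturbed vector equilibrium problem. These results raise the question of how far the hypothesis can be weakened.

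On convex sets there is a second source of solutions, namely the topological method of Fan [9] and Brezis [4]. For a variational inequality in a reflexive space, it gives the conclusion of the EVP under a weak form of monotonicity known as condition (P). Some hypothesis is certainly needed. Frasca and Villani [10] found affine variational inequalities without exact solutions on Hilbert balls, and the Lipschitz maps without approximate fixed points of Benyamini and Sternfeld [2] and Lin and Sternfeld [16] give problems without approximate solutions. However, these examples concern specially constructed operators. A converse theorem is known for Minty solutions, whose existence on all compact convex sets characterizes proper quasimonotonicity (John [15]). We know of no counterpart for approximate solutions of the usual variational inequality.

In this paper, we prove that the variational and the topological hypotheses are the only two possibilities, in the following sense. Consider a family of operators on reflexive spaces, each uniformly continuous on bounded sets. Suppose that all finite direct sums of its members obey the EVP on all closed bounded convex sets. Then either all the members are gradients, or all of them satisfy (P). For smooth vector problems the same alternative must hold after one fixed linear scalarization. Stability under direct sums is a natural requirement, shared by the triangle inequality, cyclic antimonotonicity and monotonicity. It cannot be omitted for nonlinear operators, but it can for linear ones in the scalar case.

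The proof has to produce an unsolvable problem from arbitrary given operators, by choosing only the summands and a convex set. From a failure of (P) we extract a coordination game with infinitely many strategies. A finite dimensional feedback then destroys all its approximate equilibria. Finally, the feedback is reproduced by a convex constraint and an arbitrary operator that is not a gradient. The idea of moving along an infinite path of edges of a simplex comes from [16], and Lemma 4 uses oscillations of the kind introduced by Nash [17].

Section 2 contains the framework and the known results that we use. In Section 3 we construct the game. The dichotomy is proved for operators in Section 4 and for vector equilibrium problems in Section 5. In Section 6 we treat a single linear or semilinear operator, and Section 7 gives the conclusions.

## 2 Preliminaries

All spaces are real and all feasible sets are nonempty. Weak convergence is denoted by $\rightharpoonup$. We fix a closed convex pointed cone $D\subset\mathbb R^n$ with nonempty interior, for instance a solid polyhedral cone as in [13], and a point $y_0\in\operatorname{int}D$. We write $D^+$ for the set of linear functionals that are nonnegative on $D$, and $D^{s+}$ for those that are positive on $D\setminus\{0\}$. The set $D^{s+}$ is dense in $D^+$.

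Given a Banach space $X$, a set $S\subset X$ and $F:X\times X\to\mathbb R^n$, consider the problem

$$\text{find }x\in S\text{ such that }F(x,S)\cap(-D\setminus\{0\})=\emptyset.\qquad(\mathscr{VEP})$$

A point $x\in S$ is a weak efficient solution, written $x\in\mathrm{WE}(F,S,D)$, if $F(x,S)\cap(-\operatorname{int}D)=\emptyset$. It is a Henig proper solution [11], written $x\in\mathrm{He}(F,S,D)$, if $x\in\mathrm{WE}(F,S,D')$ for a convex cone $D'\ne\mathbb R^n$ with $D\setminus\{0\}\subset\operatorname{int}D'$. We study the EVP in its weak form, that is, the solvability for every $\varepsilon>0$ of the problem given by

$$F_\varepsilon(x,y):=F(x,y)+\varepsilon\|y-x\|y_0$$

(compare [13, Remark 8]). No estimate on the location of the solution is required.

**Definition 1** An operator $T:X\to X^*$ is *admissible* if $X$ is reflexive and $T$ is uniformly continuous on bounded sets. A bifunction $F:X\times X\to\mathbb R^n$ is *admissible* if $X$ is reflexive and

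(i) for each $x$, $F(x,x)=0$ and $F(x,\cdot)$ is $D$-convex;

(ii) $F(x,\cdot)$ has a Gâteaux derivative $T_F(x)\in\mathscr L(X,\mathbb R^n)$ at $x$, and $T_F$ is uniformly continuous on bounded sets.

Admissible operators are bounded on bounded sets. If $F$ is admissible and $\mu\in D^+$, then $\mu T_F:x\mapsto\mu\circ T_F(x)$ is an admissible operator. The basic example is the vector variational inequality, where $F(x,y)=T(x)(y-x)$.

The *direct sum* of bifunctions $F_1,\dots,F_N$ on spaces $X_1,\dots,X_N$ is the bifunction $\sum_iF_i(x_i,y_i)$ on $\prod_iX_i$. The direct sum of operators is $x\mapsto(T_1x_1,\dots,T_Nx_N)$. A problem *generated* by a family of bifunctions or operators consists of a finite direct sum of its members, with repetitions allowed, and a closed bounded convex subset of the product space.

**Definition 2** An operator $T:X\to X^*$ is *potential* if it is the derivative of a function $f:X\to\mathbb R$. It satisfies *condition* (P) if

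$$x_j\rightharpoonup x\quad\Longrightarrow\quad\liminf_j\langle Tx_j,x_j-x\rangle\ge0.$$

Condition (P) holds for monotone operators, for compact operators and for pseudomonotone operators in the sense of Brezis (see [20, Chapter 27]). Both properties pass to sums and direct sums. Neither implies the other, as $-I$ on $\ell_2$ and the rotation of $\mathbb R^2$ by a right angle show.

If $K$ is a convex set and $\Phi:K\times K\to\mathbb R$ is bounded and vanishes on the diagonal, we define

$$\operatorname{gap}\Phi:=\inf_{x\in K}\sup_{x'\in K}\big(-\Phi(x,x')\big)\ge0.$$

A zero gap means that $\varepsilon$-solutions exist for all $\varepsilon>0$. Clearly,

$$|\operatorname{gap}\Phi_1-\operatorname{gap}\Phi_2|\le\sup|\Phi_1-\Phi_2|.\tag{1}$$

We write $\operatorname{gap}(T,S)$ for the gap of $\langle Tx,x'-x\rangle$ on a bounded convex set $S$. For admissible operators, it is unchanged when $S$ is replaced by its closure, and it is additive for direct sums on product sets.

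An affine map on $K$ is called *bounded* if its range is bounded. If $z$ is an affine map, then in a formula for a bifunction of $(x,x')$ we abbreviate $z(x)$ and $z(x')$ to $z$ and $z'$.

The next lemma collects the two classical existence arguments.

**Lemma 1** *Let $T$ be an admissible operator that is potential or satisfies* (P). *For every closed bounded convex set $S$ and every $\varepsilon>0$ there is $x\in S$ with*

$$\langle Tx,y-x\rangle+\varepsilon\|y-x\|\ge0,\quad\forall y\in S.\tag{2}$$

*Proof* If $T=f'$, then $f$ is continuous and bounded on $S$. Apply the EVP to $f$ on $S$ and differentiate along segments.

Suppose that (P) holds. The duality map $J$ of a suitable equivalent norm is bounded, continuous and of class $(S)_+$ (see [5]). The last property means that $x_j\rightharpoonup x$ and $\limsup_j\langle Jx_j,x_j-x\rangle\le0$ imply $x_j\to x$. By (P), $T+\kappa J$ has the same three properties for $\kappa>0$, so it is pseudomonotone. The variational inequality of a bounded continuous pseudomonotone operator on a closed bounded convex subset of a reflexive space has a solution [4,6]. Choosing $\kappa$ with $\kappa\|Jx\|\le\varepsilon$ on $S$ gives (2). ∎

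We also need a renorming theorem of Odell and Schlumprecht.

**Lemma 2** ([18]) *Every separable Banach space has an equivalent norm $|\cdot|$ such that each relatively weakly compact sequence $(x_j)$ with $\lim_i\lim_j|x_i+x_j|=2\lim_j|x_j|$ converges in norm.*

## 3 Coordination games and the loss of approximate equilibria

Let $\Delta$ be the set of finitely supported sequences $p=(p_j)_{j\ge0}$ with $p_j\ge0$ and $\sum_jp_j\le1$, endowed with the $\ell_1$ distance. Its unit vectors are denoted by $e_j$. One may regard $p$ as the distribution of a population among the locations $0,1,2,\dots$, where the remaining mass abstains.

**Definition 3** Let $\varphi:\Delta\to\ell_\infty$ be uniformly continuous and put $\rho(p):=\langle\varphi(p),p\rangle$. We call $\varphi$ a *coordination game* if there are $C\ge1$ and $\eta\in(0,1)$ such that, with $\beta:=\eta/(100C)$,

(C1) $\|\varphi(p)\|_\infty\le C$ and $\rho(p)\le1+\beta$ for all $p$, and $\rho(e_j)\ge1-\beta$ for all $j$;

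(C2) if $\rho(p)\ge1-\eta$, there is $j$ with $p_j\ge9/10$ and $\varphi_j(p)\ge\varphi_i(p)+1/2$ for all $i\ne j$.

**Example 1** The map $\varphi(p)=p$ is a coordination game with $C=1$ and $\eta=1/10$, since $\sum_jp_j^2\le\max_jp_j$.

**Lemma 3** *Let $T:X\to X^*$ be an admissible operator that fails* (P). *Then there are a coordination game $\varphi$, a bounded affine map $L:\Delta\to X$ and $\kappa>0$ such that*

$$-\langle\varphi(p),p'-p\rangle=\kappa\langle T(Lp),Lp'-Lp\rangle,\quad\forall p,p'\in\Delta.$$

*Proof* After translating the variable, we have a sequence $x_j\rightharpoonup0$ on which $h(x):=-\langle Tx,x\rangle$ is bounded below by a positive number. Its closed convex hull $W$ contains $0$ and is separable and weakly compact, hence weakly metrizable. The supremum of $\limsup_jh(w_j)$ over all weakly null sequences in $W$ is finite and positive. Multiplying $T$ by a positive constant, we assume that it equals $1$.

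Call a sequence $(w_j)\subset W$ *extremal* if $w_j\rightharpoonup0$ and $h(w_j)\to1$. Such sequences exist by a diagonal argument. Give the closed linear span of $W$ the norm of Lemma 2, and let $\alpha$ be the infimum of $\liminf_j|w_j|$ over extremal sequences. Since $T$ is bounded on $W$, we have $\alpha>0$. Another diagonal argument gives an extremal sequence $(u_j)$ with $|u_j|\to\alpha$.

By Ramsey's theorem, we may assume that $|u_i+u_j|$ has a limit as $i\to\infty$ with $j>i$, and also as $j\to\infty$ for each fixed $i$. The former limit is less than $2\alpha$ by Lemma 2, because $(u_j)$ does not converge in norm. After discarding finitely many terms, there is $\alpha'\in(0,\alpha)$ with

$$|u_i+u_j|\le2\alpha',\quad i\ne j.\tag{3}$$

We may also assume that $Tu_j\rightharpoonup u^*$. For fixed $i$, we have $\langle Tu_i,u_j\rangle\to0$ and $\langle Tu_j,u_i\rangle\to\langle u^*,u_i\rangle$. Moreover, $\langle u^*,u_i\rangle\to0$. Hence, for a further subsequence,

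$$\langle Tu_i,u_j\rangle\to0\quad\text{as }\min\{i,j\}\to\infty,\ i\ne j.\tag{4}$$

For $N\in\mathbb N$, define

$$L_Np:=\sum_jp_ju_{N+j}\in W,\qquad\varphi^N_j(p):=-\langle T(L_Np),u_{N+j}\rangle.$$

The maps $\varphi^N$ are uniformly continuous and have a common bound $C\ge1$, and $\langle\varphi^N(p),p\rangle=h(L_Np)$.

We claim that, for some $\eta\in(0,1)$, condition (C2) holds for all large $N$. Otherwise there are $N_k\to\infty$ and $p^k\in\Delta$ such that $w_k:=L_{N_k}p^k$ satisfies $h(w_k)\ge1-1/k$, while the conclusion of (C2) fails for $\varphi^{N_k}$ at $p^k$. The sequence $(w_k)$ is weakly null, hence extremal, so $\liminf_k|w_k|\ge\alpha$. By (3), a functional of norm one exceeds $\alpha'$ on at most one $u_j$. Therefore

$$|w_k|\le\alpha'+(\alpha-\alpha'+o(1))\max_jp^k_j.$$

Thus $p^k_{j_k}\to1$ for suitable indices $j_k$, and $w_k-u_{N_k+j_k}\to0$. Uniform continuity and (4) give $\varphi^{N_k}_{j_k}(p^k)\to1$ and $\sup_{i\ne j_k}|\varphi_i^{N_k}(p^k)|\to0$. This contradiction proves the claim.

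With $\eta$ fixed, (C1) holds for large $N$ by our normalization and because $h(u_j)\to1$. Take $\varphi=\varphi^N$ for such an $N$, and undo the translation and the normalization. ∎

We next average a game so that neighbouring locations become almost indistinguishable. For $m\in\mathbb N$ and $0\le k<m$, put $b_k(j):=\lfloor(j+k)/m\rfloor$ and define

$$(P_kp)_l:=\sum_{j:\,b_k(j)=l}p_j,\qquad\bar\varphi_j(p):=\frac1m\sum_{k=0}^{m-1}\varphi_{b_k(j)}(P_kp).$$

Then $P_k$ maps $\Delta$ into $\Delta$, and

$$\langle\bar\varphi(p),p'-p\rangle=\frac1m\sum_{k=0}^{m-1}\langle\varphi(P_kp),P_kp'-P_kp\rangle.\tag{5}$$

**Theorem 1** *Let $\varphi$ be a coordination game and let $m\ge(1+C)/\beta$. There are a bounded affine map $z:\Delta\to\mathbb R^d$, for some $d$, and a continuous map $G:Z\to\mathbb R^d$, where $Z:=\operatorname{cl}z(\Delta)$, such that*

$$-\langle\bar\varphi(p),p'-p\rangle+\langle G(z),z'-z\rangle\tag{6}$$

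*has a positive gap on $\Delta$.*

The term $G$ will push a population concentrated on two neighbouring locations forward, a nearly concentrated one backward, and every other one to location $0$.

*Proof* **Step 1: the averaged game.** Put $\bar\rho(p):=\langle\bar\varphi(p),p\rangle=\frac1m\sum_k\rho(P_kp)$. This function is uniformly continuous. Define a path by $\gamma(j+\theta):=(1-\theta)e_j+\theta e_{j+1}$ for integers $j\ge0$ and $\theta\in[0,1]$, and $\gamma(t):=e_0$ for $t\le0$. Two neighbouring integers are separated by $b_k$ for exactly one $k$. So (C1) gives

$$\bar\rho(\gamma(t))\ge1-\beta-\frac{1+C}m\ge1-2\beta,\quad\forall t.\tag{7}$$

Moreover, if $\bar\rho(p)\ge1-5\beta$, then:

(A) some set of at most $m$ consecutive integers has $p$-mass at least $9/10$;

(B) if $p_a>1/10$, $|i-a|\le1$ and $|j-a|\ge m$, then $\bar\varphi_i(p)\ge\bar\varphi_j(p)+1/4$.

Indeed, as $\rho\le1+\beta$, the proportion of indices $k$ with $\rho(P_kp)<1-\eta$ is at most $6\beta/\eta=6/(100C)$. For every other $k$, (C2) selects a level set of $b_k$ of mass at least $9/10$, which proves (A). In the situation of (B), this level set contains $a$ and not $j$. It also contains $i$, except for at most one $k$. Since $m\ge200C$, the difference $\varphi_{b_k(i)}(P_kp)-\varphi_{b_k(j)}(P_kp)$ is at least $1/2$ outside a proportion $1/(10C)$ of the indices $k$. It is always at least $-2C$. Hence its average is at least $9/20-1/5=1/4$.

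**Step 2: the feedback.** Put $M:=m+1$. Divide the locations into classes by setting $c(0):=0$ and, for $j\ge1$, letting $c(j)\in\{1,\dots,M\}$ be congruent to $j$ modulo $M$. Let $\Pi p\in\mathbb R^{M+1}$ be the vector of the masses of the classes, and define

$$z(p):=(\Pi p,p_1)\in\mathbb R^{M+2},\qquad\Gamma(t):=\Pi\gamma(t),\qquad\Lambda:=z(\gamma([0,\infty))).$$

In this proof, distances in $\mathbb R^{M+2}$ are taken in the $\ell_1$ norm. The set $\Lambda=z(\gamma([0,M+2]))$ is a finite union of segments, so it is a retract of a neighbourhood. Thus there are $\sigma>0$ and a continuous map $R:\{z:\operatorname{dist}(z,\Lambda)\le\sigma\}\to\Lambda$ with

$$\|Rz-z\|_1\le1/10.\tag{8}$$

If $z(\gamma(t))=z(\gamma(t'))$ and $0\le t<t'$, then $t\ge2$ and $t'-t$ is a multiple of $M$. Also, $\Gamma$ is $M$-periodic on $[1,\infty)$. So, for $t\ge0$ and $|h|\le1$, the vector $\Gamma(t+h)$ depends only on $(z(\gamma(t)),h)$. The dependence is continuous, by compactness of $[0,M+2]\times[-1,1]$.

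For $(z,s)\in\mathbb R^{M+2}\times\mathbb R$, put

$$u:=\max\Big\{\frac{1-s}\beta,\ \frac{6\operatorname{dist}(z,\Lambda)}\sigma\Big\}.$$

When $u\le6$, choose $t\ge0$ such that $Rz$ is the point of $\Lambda$ given by $\gamma(t)$. Define

$$\Psi(z,s):=\begin{cases}\Gamma(t+1)&\text{if }u\le3,\\ \Gamma(t+4-u)&\text{if }3\le u\le5,\\ (6-u)\Gamma(t-1)+(u-5)\Gamma(0)&\text{if }5\le u\le6,\\ \Gamma(0)&\text{if }u\ge6.\end{cases}$$

The map $\Psi$ is well defined and continuous, and its values are probability vectors.

For $N\in\mathbb N$ and $z=(v,p_1)\in Z$, set

$$r:=\sum_cv_c,\qquad s:=C+1-N(1-r),\qquad g:=N\big(r\Psi(z,s)-v\big),\qquad\bar g:=\frac{\langle g,v\rangle}r,$$

with $\bar g:=0$ if $r=0$. These are continuous functions on $Z$, since $|\bar g|\le Nr$. Define the payoffs

$$U_j(p):=\bar\varphi_j(p)+g_{c(j)}-\bar g-s.$$

The bifunction $-\langle U(p),p'-p\rangle$ has the form (6). We show that its gap is positive for some $N$. Suppose not. Then for each $N$ there is $p=p^N\in\Delta$ with

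$$\langle U(p),p'\rangle\le\bar U+N^{-2},\quad\forall p'\in\Delta,\qquad\text{where }\bar U:=\langle U(p),p\rangle=\bar\rho(p)-rs.\tag{9}$$

**Step 3: passage to the limit.** Take $p'$ in (9) with $\Pi p'=\Psi(z,s)$. Since $\langle g,\Psi\rangle-\bar g\ge N\|r\Psi-v\|_2^2$, we get $N\|r\Psi-v\|_2^2-(1-r)s\le2C+1$. Hence

$$N\|r\Psi-v\|_2^2+N(1-r)^2\le3C+2.$$

So $r\to1$ and $\Psi(z,s)-v\to0$ as $N\to\infty$.

Taking $p'=0$ gives $\bar U\ge-N^{-2}$. As $\bar U\le r(C-s)=r(N(1-r)-1)$, it follows that $1-r\ge1/(2N)$ for large $N$. Taking $p'=p/r$ then gives $\bar U\le2/N$. Thus $\bar U\to0$, and $s-\bar\rho(p^N)\to0$.

Pass to a subsequence along which $z(p^N)$ and $\bar\rho(p^N)$ converge. From now on, $z$ and $s$ denote their limits, $v:=\lim\Pi p^N$, and $u,t$ are associated with $(z,s)$ as in Step 2. By continuity,

$$v=\Psi(z,s).\tag{10}$$

If $u\le6$, then (8) gives

$$\|v-\Gamma(t)\|_1\le1/10.\tag{11}$$

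Since $\|\Gamma(t+1)-\Gamma(t)\|_1\ge1$ for $t\ge0$, statements (10) and (11) imply that $u>3$.

**Step 4: the contradiction.** We prove that

$$\operatorname{dist}(p^N,\gamma([0,\infty)))\to0.\tag{12}$$

This will finish the proof, because (12) and (7) give $z\in\Lambda$ and $s\ge1-2\beta$, that is, $u\le2$.

*Case $u\ge5$.* We claim that $v=\Gamma(0)$. This is clear if $u\ge6$ or $t<1$. Otherwise write $t=j+\theta$ with $j\ge1$ and $0\le\theta<1$. By (10), $v_{c(j+1)}=0$ and $v_{c(j)}\le\theta$. So $\|v-\Gamma(t)\|_1\ge\theta+\max\{1-2\theta,0\}\ge1/2$, contrary to (11). The claim follows. As class $0$ consists of one location, $p^N\to e_0$.

*Case $3<u<5$.* Now $s>1-5\beta$, so (A) and (B) apply to $p^N$ for large $N$. By (10), $v=\Gamma(j+\theta)$ with an integer $j\ge0$, $0\le\theta<1$ and $|j+\theta-t|\le1$. Let $i$ be an integer nearest to $t$. By (11), $v_{c(i)}\ge2/5$. Since any $M$ consecutive locations belong to distinct classes, $i\in\{j,j+1\}$.

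For large $N$ we find locations $a,l$, depending on $N$, with

$$p^N_a>1/10,\qquad a\in\{l,l+1\},\qquad c(l)=c(j),\qquad c(l+1)=c(j+1).$$

If $i\le1$, then $p_i$ is a coordinate of $z(p)$, so $\lim p^N_i\ge2/5$ by (8). We take $a=i$ and $l=j$.

If $i\ge2$, the set in (A) meets class $c(i)$ in a single location $a\ge1$, and $p_a^N\ge3/10-o(1)$. We have $a\ne1$ for large $N$. Indeed, $c(i)=1$ forces $i\ge M+1$, hence $t\ge2$, and then $\lim p^N_1\le1/10$ by (8). So $a\ge2$, and we take $l=a-(i-j)\ge1$.

All other locations in the classes $c(l)$ and $c(l+1)$ are at distance at least $M-1=m$ from $a$. Obtain $p'$ from $p^N$ by moving their mass to $l$ and $l+1$, respectively. Then $\Pi p'=\Pi p^N$, so (9) and (B) show that the mass moved is at most $4N^{-2}$. Together with $\Pi p^N\to\Gamma(j+\theta)$, this gives $\|p^N-\gamma(l+\theta)\|_1\to0$. Hence (12) holds. ∎

## 4 A dichotomy for scalar problems

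In this section, we replace the nonlinear term $G$ of Theorem 1 by linear terms and a convex constraint. We first show that $G$ can be taken in a special form.

**Lemma 4** *Let $Z\subset\mathbb R^d$ be compact. The fields $\nabla f+\chi\nabla g$, with $f,\chi,g\in C^\infty(\mathbb R^d)$, are dense in $C(Z,\mathbb R^d)$.*

*Proof* Let $\sigma$ be a smooth function and $1\le i\le d$. Given $f,\chi,g$, put

$$\chi_N:=\chi+2\sigma N^{-1/2}\cos Nz_i,\qquad g_N:=g+N^{-1/2}\sin Nz_i,$$

$$f_N:=f-N^{-1/2}\chi\sin Nz_i-N^{-1}\sigma\sin Nz_i\cos Nz_i.$$

Differentiation gives, uniformly on $Z$,

$$\nabla f_N+\chi_N\nabla g_N=\nabla f+\chi\nabla g+\sigma\nabla z_i+O(N^{-1/2}).$$

So the closure of the set of these fields is invariant under addition of $\sigma\nabla z_i$. As it contains $0$, it contains all smooth fields, and these are dense. ∎

**Lemma 5** *Let $\bar\varphi$ be as in Theorem 1 and let $B$ be a nonsymmetric $2\times2$ matrix. There are a convex set $K$ and bounded affine maps $p:K\to\Delta$, $\xi:K\to\mathbb R^2$ and $\zeta:K\to\mathbb R^{d+3}$ such that*

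$$\Theta:=-\langle\bar\varphi(p),p'-p\rangle+\langle B\xi,\xi'-\xi\rangle-\langle\zeta,\zeta'-\zeta\rangle\tag{13}$$

*has a positive gap on $K$.*

*Proof* Write $B\xi=B_0\xi+(0,\kappa\xi_1)$, with $B_0$ symmetric and $\kappa\ne0$. Take $\lambda_0\ge\|B_0\|$, so that $Q(\xi):=\frac12\langle(\lambda_0I-B_0)\xi,\xi\rangle$ is convex. Then

$$\langle B\xi,\xi'-\xi\rangle-\lambda_0\langle\xi,\xi'-\xi\rangle=\kappa\xi_1(\xi_2'-\xi_2)-\langle\nabla Q(\xi),\xi'-\xi\rangle.\tag{14}$$

By Theorem 1, Lemma 4 and (1), there are smooth functions $f,\chi,g$ and $\delta>0$ with the following property. For each $p\in\Delta$ there is $p^*\in\Delta$ such that, with $z=z(p)$ and $z^*=z(p^*)$,

$$-\langle\bar\varphi(p),p^*-p\rangle+\langle\nabla f(z)+\kappa\chi(z)\nabla g(z),z^*-z\rangle\le-\delta.\tag{15}$$

Put $h:=(\chi,g)$ and let $\Xi$ be a closed disc containing $h(Z)$. Let $\ell$ be a Lipschitz constant on $\Xi\times\Xi$, for the $\ell_1$ norm, of

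$$E(\xi,\xi'):=\kappa\xi_1(\xi'_2-\xi_2)+Q(\xi'-\xi).$$

For $\lambda>0$ large enough, the function

$$\psi(z,\xi):=\tfrac\lambda2\|z\|_2^2+Q(\xi)+f(z)+\ell\|\xi-h(z)\|_1$$

is convex on $Z\times\Xi$. Indeed, expanding the two absolute values writes it as a maximum of four functions, each of which is convex for large $\lambda$. Hence

$$K:=\Big\{(p,\xi,\tau)\in\Delta\times\Xi\times\mathbb R:\ \psi(z(p),\xi)\le\tau\le\max_{Z\times\Xi}\psi\Big\}$$

is convex. On $K$, consider

$$\Theta_0:=-\langle\bar\varphi(p),p'-p\rangle+\langle B\xi,\xi'-\xi\rangle-\lambda_0\langle\xi,\xi'-\xi\rangle-\lambda\langle z,z'-z\rangle+\tau'-\tau.$$

Given $(p,\xi,\tau)\in K$ and $t\in(0,1]$, choose $p':=p+t(p^*-p)$, $\xi':=h(z')$ and $\tau':=\psi(z',\xi')$. By (14) and the inequality $\tau\ge\psi(z,\xi)$,

$$\Theta_0\le-t\langle\bar\varphi(p),p^*-p\rangle+f(z')-f(z)+\tfrac\lambda2\|z'-z\|_2^2+E(\xi,h(z'))-\ell\|\xi-h(z)\|_1.$$

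The last two terms together are at most

$$E(h(z),h(z'))=\kappa\chi(z)\big(g(z')-g(z)\big)+Q\big(h(z')-h(z)\big).$$

Since $z'-z=t(z^*-z)$, Taylor's formula and (15) give $\Theta_0\le-\delta t+C't^2$, with $C'$ independent of $t$ and of the point of $K$. Fixing a small $t$, we obtain $\operatorname{gap}\Theta_0>0$.

Finally, take $\zeta:=(\sqrt\lambda\,z,\sqrt{\lambda_0}\,\xi,b-\tau/b)$ with $b>0$. Then $\Theta=\Theta_0-\tau(\tau'-\tau)/b^2$. By (1), $\operatorname{gap}\Theta>0$ for large $b$. ∎

**Theorem 2** *For a family $\mathscr T$ of admissible operators, the following statements are equivalent.*

(a) *For every problem $(T,S)$ generated by $\mathscr T$ and every $\varepsilon>0$, some $x\in S$ satisfies (2).*

(b) *Every problem generated by $\mathscr T$ has zero gap.*

(c) *All members of $\mathscr T$ are potential, or all members of $\mathscr T$ satisfy* (P).

*Proof* Lemma 1 gives (c)⇒(a), and (a)⇒(b) holds because $S$ is bounded. Suppose that (c) fails. Choose $T_1\in\mathscr T$ that is not potential and $T_2\in\mathscr T$ that fails (P). They may coincide.

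For a convex set $K$, let $\mathscr R(K)$ be the uniform closure of the convex cone generated by the bifunctions

$$\langle T(Lx),Lx'-Lx\rangle,$$

where $T\in\mathscr T$ and $L$ is a bounded affine map from $K$ to the domain of $T$.

It suffices to find $K$ and an element of $\mathscr R(K)$ with a positive gap. Indeed, by (1), some finite combination of generators with positive rational coefficients then has a positive gap. Clearing denominators and repeating terms, we may take all coefficients equal to $1$. If $L_1,\dots,L_N$ are the affine maps involved, the corresponding direct sum has a positive gap on $\operatorname{cl}\{(L_1x,\dots,L_Nx):x\in K\}$. So (b) fails.

We identify some elements of $\mathscr R(K)$. First, $\tau'-\tau\in\mathscr R(K)$ for every bounded affine $\tau:K\to\mathbb R$. To see this, use $T_2\ne0$ to choose $x_0,w$ with $\langle T_2x_0,w\rangle=1$, and let $t\downarrow0$ in

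$$t^{-1}\langle T_2(x_0+t\tau w),\,t(\tau'-\tau)w\rangle.$$

Next, let $T\in\mathscr T$ act on $X$, let $x_0\in X$, and let $L:\mathbb R^q\to X$ be linear. Put $V(v):=L^*T(x_0+Lv)$, and let $\tilde V$ be the convolution of $V$ with a smooth compactly supported probability density. Let $\xi:K\to\mathbb R^q$ be bounded and affine. For $v\in\mathbb R^q$ and $t>0$, the bifunction $\langle V(v+t\xi),\xi'-\xi\rangle$ is a positive multiple of a generator. Approximating the convolution by Riemann sums, we get $\langle\tilde V(v+t\xi),\xi'-\xi\rangle\in\mathscr R(K)$. By the preceding paragraph, we may add $-\langle\tilde V(v),\xi'-\xi\rangle$. Dividing by $t$ and letting $t\downarrow0$ yields

$$\langle\nabla\tilde V(v)\,\xi,\xi'-\xi\rangle\in\mathscr R(K),\tag{16}$$

where $\nabla\tilde V$ is the Jacobian matrix.

The operator $T_2$ is not monotone, since it fails (P). So, for $T=T_2$ and $q=1$, we can arrange that $V(1)<V(0)$. For a sufficiently concentrated density, $\tilde V$ has a negative derivative somewhere. Applying (16) to each coordinate, we see that $-\langle\zeta,\zeta'-\zeta\rangle\in\mathscr R(K)$ for every $K$ and every bounded affine $\zeta$ with values in a Euclidean space.

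The integral of $T_1$ around some triangle is nonzero, since otherwise $x\mapsto\int_0^1\langle T_1(tx),x\rangle\,dt$ would be a potential. So, for $T=T_1$ and $q=2$, we can arrange that $V$, and then $\tilde V$, has a nonzero integral around a triangle. By Green's formula, some matrix $B=\nabla\tilde V(v)$ is nonsymmetric. By (16), $\langle B\xi,\xi'-\xi\rangle\in\mathscr R(K)$ for every $K$ and every bounded affine $\xi:K\to\mathbb R^2$.

Now take the game $\varphi$ that Lemma 3 associates with $T_2$, and apply Lemma 5 with this matrix $B$. The first term of (13) belongs to $\mathscr R(K)$ by (5) and Lemma 3, and we have just shown that the other two do. Thus $\Theta\in\mathscr R(K)$ and $\operatorname{gap}\Theta>0$. ∎

**Remark 1** Among the classes of admissible operators that are closed under direct sums and obey the EVP on closed bounded convex sets, exactly two are maximal, and each such class is contained in one of them.

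**Example 2** Direct sums cannot be omitted from Theorem 2. On $\ell_2$, let $Tx:=-(2+\sin x_1)x$. This operator fails (P), and it is not potential because its derivative is not everywhere symmetric. Nevertheless, it is a bounded positive multiple of the potential operator $-I$. So (2) is solvable on every closed bounded convex subset of $\ell_2$, for every $\varepsilon>0$.

## 5 A dichotomy for vector equilibrium problems

A weak solution of a vector problem may be supported by a weight that depends on the problem and on the point. The following theorem shows that this freedom gives no further family for which the EVP holds.

**Theorem 3** *For a family $\mathscr F$ of admissible bifunctions with values in $\mathbb R^n$, the following statements are equivalent.*

(a) *$\mathrm{He}(F_\varepsilon,S,D)\ne\emptyset$ for every problem $(F,S)$ generated by $\mathscr F$ and every $\varepsilon>0$.*

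(b) *$\mathrm{WE}(F_\varepsilon,S,D)\ne\emptyset$ for every such problem and every $\varepsilon>0$.*

(c) *For every such problem and every $\varepsilon>0$, there is $x\in S$ with*

$$T_F(x)(y-x)+\varepsilon y_0\notin-\operatorname{int}D,\quad\forall y\in S.$$

(d) *There is $\mu\in D^+\setminus\{0\}$ such that $\mu T_F$ is potential for all $F\in\mathscr F$, or $\mu T_F$ satisfies* (P) *for all $F\in\mathscr F$.*

*Proof* The implication (a)⇒(b) is clear.

(b)⇒(c). Take $\delta>0$ with $\delta\operatorname{diam}S\le\varepsilon$, and $x\in\mathrm{WE}(F_\delta,S,D)$. If the relation in (c) failed at $y$, then $T_F(x)(y-x)+\delta\|y-x\|y_0\in-\operatorname{int}D$. Hence $F_\delta(x,x+t(y-x))\in-\operatorname{int}D$ for small $t>0$, a contradiction.

(c)⇒(d). Suppose that (d) fails. The set $H:=\{\mu\in D^+:\mu(y_0)=1\}$ is compact. For each $\mu\in H$, Theorem 2 gives a problem $(F^\mu,S^\mu)$ generated by $\mathscr F$ with $\operatorname{gap}(\mu T_{F^\mu},S^\mu)>0$. By (1), the function $\nu\mapsto\operatorname{gap}(\nu T_{F^\mu},S^\mu)$ is continuous, so it is positive on a neighbourhood of $\mu$.

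Cover $H$ by finitely many such neighbourhoods. Let $F$ be the direct sum of the corresponding bifunctions and $S$ the product of the corresponding sets. Gaps are nonnegative and additive, so there is $\varepsilon>0$ with

$$\operatorname{gap}(\nu T_F,S)\ge2\varepsilon,\quad\forall\nu\in H.$$

Let $x$ be given by (c). Separating the convex set $T_F(x)(S-x)+\varepsilon y_0$ from $-\operatorname{int}D$, we find $\nu\in H$ with $\nu T_F(x)(y-x)\ge-\varepsilon$ for all $y\in S$. Then $\operatorname{gap}(\nu T_F,S)\le\varepsilon$, a contradiction.

(d)⇒(a). Normalize $\mu(y_0)=1$, and let $(F,S)$ be generated by $\mathscr F$. By Lemma 1, there is $x\in S$ with $\mu T_F(x)(y-x)\ge-\frac\varepsilon2\|y-x\|$ on $S$. Choose $\nu\in D^{s+}$ with $\nu(y_0)=1$ and $\|(\nu-\mu)T_F(x)\|\le\varepsilon/2$. By $D$-convexity, $F(x,y)-T_F(x)(y-x)\in D$. Therefore $\nu(F_\varepsilon(x,y))\ge0$ for all $y\in S$. The cone $D':=\{w:\nu(w)\ge0\}$ shows that $x\in\mathrm{He}(F_\varepsilon,S,D)$. ∎

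**Remark 2** The implications (a)⇒(b)⇒(c)⇒(d) do not use the convexity of $F(x,\cdot)$. Thus, for bifunctions on reflexive spaces that vanish on the diagonal and satisfy Definition 1(ii), any substitute for the triangle inequality that passes to direct sums and yields the EVP on closed bounded convex sets must imply (d).

**Example 3** Let $X=\ell_2$, $D=\mathbb R^2_+$, $\lambda\in\mathbb R$ and

$$F(x,y):=\big(\langle-x+x_1e_2,y-x\rangle,\ \langle-x+\lambda x_1e_2,y-x\rangle\big).$$

No nonzero weight $\mu\ge0$ gives (P), and $\mu T_F$ is potential exactly when $\mu_1+\lambda\mu_2=0$. Hence the statements of Theorem 3 hold for $\mathscr F=\{F\}$ if and only if $\lambda\le0$.

## 6 Applications to linear and semilinear variational inequalities

The matrix $B$ occurs only once in (13). For a linear operator, this allows us to carry out the whole construction in the original space.

**Theorem 4** *Let $X$ be reflexive and let $A:X\to X^*$ be bounded and linear. The following statements are equivalent.*

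(a) *For every closed bounded convex $S\subset X$ and every $\varepsilon>0$, some $x\in S$ satisfies (2) with $T=A$.*

(b) *$\operatorname{gap}(A,S)=0$ for every closed bounded convex $S\subset X$.*

(c) *$A$ is symmetric, or $x\mapsto\langle Ax,x\rangle$ is weakly sequentially lower semicontinuous.*

*Proof* The operator $A$ is potential exactly when it is symmetric. Both (P) and the semicontinuity in (c) are equivalent to $\liminf_j\langle Au_j,u_j\rangle\ge0$ for all $u_j\rightharpoonup0$. So (c)⇒(a)⇒(b) as before.

Suppose that (c) fails. Choose $w_1,w_2\in X$ such that the matrix $B:=(\langle Aw_j,w_i\rangle)_{i,j}$ is nonsymmetric. After extraction and rescaling, we also have a sequence $u_j\rightharpoonup0$ with $\langle Au_j,u_j\rangle=-1$.

Apply Lemma 5 to $B$ and the game of Example 1. List the coordinates of $\zeta$ and of $m^{-1/2}P_kp$, $0\le k<m$, in a single sequence $\omega$. By (5),

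$$\Theta=\langle B\xi,\xi'-\xi\rangle-\sum_j\omega_j(\omega_j'-\omega_j).$$

The map $\omega$ is affine on $K$, its values are finitely supported, and $\|\xi\|_1+\|\omega\|_1\le b$ on $K$ for some $b$.

Fix $\delta>0$ with $2\delta b^2<\operatorname{gap}\Theta$. Since $u_j\rightharpoonup0$, we may pass to a subsequence for which $|\langle Au_i,u_j\rangle|\le\delta$ whenever $i\ne j$, and $|\langle Aw_i,u_j\rangle|\le\delta$ and $|\langle Au_j,w_i\rangle|\le\delta$ for $i=1,2$ and all $j$. The bounded affine map

$$L:=\xi_1w_1+\xi_2w_2+\sum_j\omega_ju_j$$

then satisfies $|\langle A(Lx),Lx'-Lx\rangle-\Theta(x,x')|\le2\delta b^2$ on $K\times K$. By (1), $\operatorname{gap}(A,\operatorname{cl}L(K))>0$, so (b) fails. ∎

**Remark 3** In a Hilbert space, the spectral theorem applied to $A+A^*$ shows that the second alternative in (c) holds exactly when $A$ is the sum of a monotone and a compact linear operator.

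**Corollary 1** *Let $T:X\to X^*$ be admissible and of class $C^1$, and suppose that $T-A$ is a compact map for some bounded linear $A$. Then $\operatorname{gap}(T-x^*,S)=0$ for all $x^*\in X^*$ and all closed bounded convex $S\subset X$ if and only if $T$ is potential or $A$ satisfies* (P).

*Proof* If $A$ satisfies (P), so does $T-x^*$. Hence sufficiency follows from Lemma 1.

If $T$ is not potential, then $T'(x_0)$ is nonsymmetric for some $x_0$, by the Poincaré lemma. The operator $T'(x_0)-A$ is compact, being the derivative of a compact map. So, if $A$ fails (P), then $T'(x_0)$ does too. Theorem 4 gives a set $S$ with $\operatorname{gap}(T'(x_0),S)>0$. By Fréchet differentiability and (1),

$$t^{-2}\operatorname{gap}(T-Tx_0,\,x_0+tS)\to\operatorname{gap}(T'(x_0),S)\quad\text{as }t\downarrow0.$$

Thus the gap on the left is positive for small $t$. ∎

**Example 4** On $\ell_2$, the operator $Ax=-x+\lambda x_1e_2$ satisfies the statements of Theorem 4 only for $\lambda=0$. So an arbitrarily small perturbation of rank one can destroy the EVP, although the perturbation obeys the EVP on its own.

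## 7 Conclusions

We have characterized the families of admissible vector bifunctions whose direct sums obey the EVP on all closed bounded convex sets. After one fixed scalarization, such a family falls entirely under the variational principle of Ekeland or entirely under the topological theory of Brezis. The answer is the same for weak and for Henig proper solutions. For linear operators, and for the semilinear operators of Corollary 1 with arbitrary right-hand sides, the scalar dichotomy holds without direct sums.

The proofs use reflexivity and uniform continuity on bounded sets, and they give no uniform bound on the number of summands in the nonlinear case. Nonreflexive spaces and set-valued operators, such as the strong subdifferentials used in [13], are not covered.

## References

1. Bao, T. Q., Khanh, P. Q.: Are several recent generalizations of Ekeland's variational principle more general than the original principle? Acta Math. Vietnam. 28, 345–350 (2003)
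2. Benyamini, Y., Sternfeld, Y.: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. 88, 439–445 (1983)
3. Bianchi, M., Kassay, G., Pini, R.: Ekeland's principle for vector equilibrium problems. Nonlinear Anal. 66, 1454–1464 (2007)
4. Brezis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier 18, 115–175 (1968)
5. Browder, F. E.: Fixed point theory and nonlinear problems. Bull. Amer. Math. Soc. 9, 1–39 (1983)
6. Browder, F. E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. 11, 251–294 (1972)
7. Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. 32, 213–228 (2016)
8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
9. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
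10. Frasca, M., Villani, A.: A property of infinite-dimensional Hilbert spaces. J. Math. Anal. Appl. 139, 352–361 (1989)
11. Gong, X. H.: Efficiency and Henig efficiency for vector equilibrium problems. J. Optim. Theory Appl. 108, 139–154 (2001)
12. Gutiérrez, C., Kassay, G., Novo, V., Ródenas-Pedregosa, J. L.: Ekeland variational principles in vector equilibrium problems. SIAM J. Optim. 27, 2405–2425 (2017)
13. Hai, L. P., Huerga, L., Khanh, P. Q., Novo, V.: Variants of the Ekeland variational principle for approximate proper solutions of vector equilibrium problems. J. Global Optim. 74, 361–382 (2019)
14. Hai, L. P., Khanh, P. Q., Soubeyran, A.: General versions of the Ekeland variational principle: Ekeland points and stop and go dynamics. J. Optim. Theory Appl. 195, 347–373 (2022)
15. John, R.: A note on Minty variational inequalities and generalized monotonicity. In: Generalized Convexity and Generalized Monotonicity, Lecture Notes in Econom. and Math. Systems 502, pp. 240–246. Springer, Berlin (2001)
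16. Lin, P. K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc. Amer. Math. Soc. 93, 633–639 (1985)
17. Nash, J.: $C^1$ isometric imbeddings. Ann. of Math. 60, 383–396 (1954)
18. Odell, E., Schlumprecht, Th.: Asymptotic properties of Banach spaces under renormings. J. Amer. Math. Soc. 11, 175–188 (1998)
19. Oettli, W., Théra, M.: Equivalents of Ekeland's principle. Bull. Aust. Math. Soc. 48, 385–392 (1993)
20. Zeidler, E.: Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators. Springer, New York (1990)
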